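# A Short Proof of the Minimax Bounds for the Neural Net Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural net distance is the integral probability metric generated by a class of norm-constrained networks. Ji and Liang showed that its plug-in estimator attains the minimax rate. Their main theorem, an upper bound for sub-Gaussian data, rests on an extension of McDiarmid's inequality and on a separate estimate of Rademacher complexity. This paper derives that theorem from one elementary bound on a moment generating function, with no concentration inequality. The constants are at least as good as the original ones, the confidence level is unrestricted, and the confidence term no longer grows with the dimension. Short proofs of the accompanying lower bounds and of the bounded-support case are included.

## 1 Introduction

A generative adversarial network (GAN) compares a target distribution $\mu$ with a generated distribution $\nu$ through a class $\mathcal F_{nn}$ of discriminators. Arora et al. [2] formalized this comparison as the *neural net distance*
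$$d_{\mathcal F_{nn}}(\mu,\nu)=\sup_{f\in\mathcal F_{nn}}\big|\mathbb E_\mu f-\mathbb E_\nu f\big| .$$
Training has access only to the empirical measures $\hat\mu_n$ and $\hat\nu_m$, so one needs to control
$$\Delta=\big|d_{\mathcal F_{nn}}(\mu,\nu)-d_{\mathcal F_{nn}}(\hat\mu_n,\hat\nu_m)\big| .$$

Ji and Liang [7] bounded $\Delta$ by a multiple of $n^{-1/2}+m^{-1/2}$ that does not depend on the widths of the network, and showed that no estimator has a better rate. Their central result is the upper bound for unbounded sub-Gaussian data [7, Theorem 3]. Its proof has two parts. A martingale argument shows that the empirical process concentrates around its mean. The mean is then bounded by peeling off the layers inside $\exp(\lambda t^2)$. Both parts call on the quadratic-form inequality of [6]. The second also uses the contraction principle of [10] and a tail bound for Rademacher sums.

We show that the first part can be dropped. Peeling controls a whole moment generating function, and so it already controls the tail.

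### 1.1 Our Contribution

- **The main theorem.** Theorem 2 contains both parts of [7, Theorem 3]. Its proof uses only the inequalities of Jensen, Hölder and Markov, and a Gaussian integral. The network enters through a single inequality (Proposition 1), which covers both norm constraints at once.

- **The constants.** Textbook symmetrization and peeling, applied inside a Chernoff bound, give the right order but lose constants. Two small changes prevent the loss. We symmetrize with $2n$ signs, and we use the monotonicity of the activations to pay $\sqrt2$ per layer in place of $2$. This also closes a gap in [7], whose argument for the $\|\cdot\|_{1,\infty}$ constraint applies only to centered data (Section 3.3).

- **The companion results.** One two-point argument gives the lower bound for both distribution classes (Theorem 1). The bounded-support upper bound (Theorem 3) follows from Proposition 1 and the classical McDiarmid inequality.

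### 1.2 Related Work

**Rademacher complexity of neural networks.** Layer peeling under norm constraints was developed in [13]. The idea of peeling inside an exponential moment is due to Golowich, Rakhlin and Shamir [5], and our proof depends on it. We describe networks by iterated absolutely convex hulls, as Barron and Klusowski [3] do. Sellke [14] and Shamir [15] obtain other dependences on depth for bounded inputs under additional operator norm constraints.

**Concentration for unbounded data.** The inequality in [7] extends one of Kontorovich [9]. It could now be replaced by a theorem of Maurer and Pontil [11, Theorem 4.4]. That route relies on the entropy method, has larger constants and a dimension-dependent confidence term, and still needs a separate Rademacher estimate.

**Symmetrization and contraction.** Lemma 1 is a variant of the ghost-sample argument. It is related to the comparison of balanced and independent signs in [4]; a different refinement of symmetrization appears in [8]. The first half of the proof of Lemma 2 reproves the case of the Ledoux–Talagrand contraction principle [10] that we need. Linearizing a squared norm with a Gaussian vector is a classical device, also used in [6]. The functional $C_\delta$ in Appendix B.4 is the entropic value-at-risk of [1].

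### 1.3 Notations

For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{1,\infty}$ is the largest $\ell_1$ norm of a row. We write $\mathbf e_1$ for the first basis vector of $\mathbb R^h$. The $\epsilon_i$ are independent uniform signs, and $\mathbf g$ is a standard Gaussian vector independent of everything else. Logarithms are natural, and $\ell=\log(1/\delta)$ for $\delta\in(0,1)$.

## 2 Preliminaries and Problem Formulations

The setting is that of [7].

### 2.1 Neural Net Distance

Fix a depth $d\ge2$ and arbitrary widths. The class $\mathcal F_{nn}$ consists of the maps
$$\mathbf x\in\mathbb R^h\longmapsto \mathbf W_d\,\sigma_{d-1}\big(\mathbf W_{d-1}\cdots\sigma_1(\mathbf W_1\mathbf x)\big),$$
where $\mathbf W_d$ has one row and the activations act entrywise.

**Assumption 1.** Each $\sigma_i$ is non-decreasing and $L_i$-Lipschitz, with $\sigma_i(0)\ge0$.

Given positive numbers $M(i)$, the parameter set $\mathcal W_F$ is defined by $\|\mathbf W_i\|_F\le M(i)$ for all $i$. The set $\mathcal W_{1,\infty}$ is defined by $\|\mathbf W_i\|_{1,\infty}\le M(i)$ for all $i$. Put
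$$K=\prod_{i=1}^dM(i)\prod_{i=1}^{d-1}L_i .$$
The upper bounds concern two cases.

**(I)** The parameter set is $\mathcal W_F$, and $\sigma_i(\alpha t)=\alpha\sigma_i(t)$ for all $i$ and all $\alpha>0$.

**(II)** The parameter set is $\mathcal W_{1,\infty}$, and $\sigma_i(0)=0$ for all $i$.

### 2.2 Minimax Estimation Problem

An estimator $\hat d$ observes $n$ draws from $\mu$ and $m$ draws from $\nu$, all independent. The class $\mathcal P_{\rm uB}$ consists of the distributions with unbounded support whose mean $\mathbf u$ and fluctuations satisfy
$$\|\mathbf u\|_2\le\Gamma,\qquad \mathbb E\,e^{\mathbf a^T(\mathbf x-\mathbf u)}\le e^{\Gamma^2\|\mathbf a\|_2^2/2}\quad\text{for all }\mathbf a\in\mathbb R^h. \tag{1}$$
The class $\mathcal P_{\rm B}$ consists of the distributions supported in $\{\|\mathbf x\|_2\le\Gamma\}$.

## 3 Main Results

### 3.1 Minimax Lower Bound

**Theorem 1.** *Let $\mathcal P$ be $\mathcal P_{\rm uB}$ or $\mathcal P_{\rm B}$, take either parameter set, and put $D=\sup_{f\in\mathcal F_{nn}}|f(\Gamma\mathbf e_1)-f(-\Gamma\mathbf e_1)|$. For all $n,m\ge1$,*
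$$\inf_{\hat d}\sup_{\mu,\nu\in\mathcal P}\mathbb P\Big\{|d_{\mathcal F_{nn}}(\mu,\nu)-\hat d|\ge0.2\,D\max(n^{-1/2},m^{-1/2})\Big\}\ge\frac14 .$$

For ReLU networks, a chain with one active neuron per layer gives $D\ge\Gamma\prod_iM(i)$. Thus $0.2$ replaces the constants $0.08$ and $0.17$ of [7, Corollaries 1 and 2]. Appendix A contains the proof and the comparison for general activations.

### 3.2 Exponential Moment-based Upper Bound

**Theorem 2 (unbounded-support sub-Gaussian class).** *Let $\mu,\nu$ satisfy (1), and let $n,m\ge1$ and $\delta\in(0,1)$. In case* (I)*, with probability at least $1-\delta$,*
$$\Delta\le2\Gamma K\Big(\sqrt{4d\log2+5h/4}+\sqrt{2\min\{h,2\}\,\ell}\Big)\big(n^{-1/2}+m^{-1/2}\big).$$
*In case* (II)*, with probability at least $1-\delta$,*
$$\Delta\le2\Gamma K\Big(\sqrt{2d\log2+2\log h}+\sqrt{2\ell}\Big)\big(n^{-1/2}+m^{-1/2}\big).$$

Theorem 3 of [7] has $6d$ in place of $4d$, has $\sqrt{2h\ell}$ as the confidence term in both cases, and restricts $\delta$ in terms of $n,m,h$. It therefore follows from Theorem 2.

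**Theorem 3 (bounded-support class).** *Let $\mu,\nu\in\mathcal P_{\rm B}$. In both cases* (I) *and* (II)*, with probability at least $1-\delta$,*
$$\Delta\le\Gamma K\Big(2\sqrt{2d\log2}+\sqrt{2\ell}\Big)\big(n^{-1/2}+m^{-1/2}\big).$$

This implies [7, Theorem 4], where the first summand is $2\sqrt{2d\log 2}+2$ in case (I) and $4\sqrt{d+1+\log h}$ in case (II). The proof is in Appendix C.

### 3.3 Optimality of Minimax Estimation and Discussions

- For ReLU networks, the lower and upper bounds agree in the sample sizes, in $\Gamma$ and in $\prod_iM(i)$. This is the optimality conclusion of [7]. We do not close the gap of order $\sqrt d$ noted there.

- For case (II), the proof of [7, Theorem 7] bounds the moment generating function of a coordinate of $\epsilon_i\mathbf x_i$ as though $\mathbf u=0$. A nonzero mean can double the variance parameter of that coordinate. Theorem 2 shows that the bound on $\Delta$ stated in [7] holds nevertheless.

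- The general constant printed in [7, Theorem 1] needs a correction, which is explained in Appendix A.2. The ReLU corollary is unaffected.

### 3.4 Proof Outline for Theorem 2

We state the three steps here and prove them in Appendix B.

We may assume that $\Gamma=M(i)=L_i=1$. Indeed, put $\kappa_1=\Gamma M(1)$ and $\kappa_{i+1}=\kappa_iL_iM(i+1)$. Replace $\mathbf x$ by $\mathbf x/\Gamma$, $\mathbf W_i$ by $\mathbf W_i/M(i)$, and $\sigma_i(t)$ by $\sigma_i(\kappa_it)/(\kappa_iL_i)$. This preserves the hypotheses and divides every output by $\kappa_d=\Gamma K$.

By the triangle inequality,
$$\Delta\le n^{-1/2}Y+m^{-1/2}Y',\qquad Y=\sqrt n\,d_{\mathcal F_{nn}}(\hat\mu_n,\mu),\quad Y'=\sqrt m\,d_{\mathcal F_{nn}}(\hat\nu_m,\nu). \tag{2}$$
It suffices to study $Y$. Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ be the sample from $\mu$, and set
$$p_n=\binom{2n}{n}4^{-n},\qquad c_n=1-\frac{p_n}2 .$$
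The sequence $p_n$ decreases from $p_1=1/2$, so $c_n\ge3/4$.

**Step 1: Symmetrization with $2n$ signs.**

**Lemma 1.** *Jointly with $\mathbf X$, one can construct i.i.d. points $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_{2n}\sim\mu$, and signs $\epsilon_1,\dots,\epsilon_{2n}$ independent of these points, such that for every $\mu$-integrable $f$,*
$$\mathbb E\Big[\sum_{i=1}^{2n}\epsilon_if(\tilde{\mathbf x}_i)\,\Big|\,\mathbf X\Big]=c_n\sum_{j=1}^n\big(f(\mathbf x_j)-\mathbb E_\mu f\big).$$

**Step 2: The cost of one layer.** For a nonempty bounded $T\subset\mathbb R^{2n}$, write $R(T)=\sup_{\mathbf t\in T}|\sum_i\epsilon_it_i|$.

**Lemma 2.** *If $\sigma$ is non-decreasing and $1$-Lipschitz with $\sigma(0)=0$, then for all $\lambda>0$,*
$$\mathbb E\,e^{\lambda R(\sigma(T))}\le\sqrt2\;\mathbb E\,e^{\lambda R(T)}.$$

**Step 3: Reduction to a sum of independent vectors.** Let $\|\cdot\|$ denote $\|\cdot\|_2$ in case (I) and $\|\cdot\|_\infty$ in case (II).

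**Proposition 1.** *For every $\mu$ with a finite first moment and every $\lambda>0$,*
$$\mathbb E\,e^{\lambda c_nY}\le2^{(d-1)/2}\,\mathbb E\,e^{\lambda\|\mathbf z\|},\qquad\text{where }\ \mathbf z=n^{-1/2}\sum_{i=1}^{2n}\epsilon_i\tilde{\mathbf x}_i. \tag{3}$$

**Summary.** No network appears on the right side of (3). Estimating that side by (1) and applying Chernoff's bound gives Theorem 2.

## 4 Conclusion

The upper bounds of Ji and Liang follow from comparing two moment generating functions: that of the empirical process and that of the norm of a sum of independent vectors. For sub-Gaussian data this comparison makes a concentration inequality unnecessary. It also shows that the factor $\sqrt h$ in the original confidence term came from the method of proof.

## References

[1] A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. *J. Optim. Theory Appl.*, 155, 2012.

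[2] S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.

[3] A. R. Barron and J. M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

[4] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

[5] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018. arXiv:1712.06541.

[6] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, 2012.

[7] K. Ji and Y. Liang. Minimax estimation of neural net distance. *NeurIPS*, 2018. arXiv:1811.01054.

[8] A. B. Kashlak. Improved Rademacher symmetrization through a Wasserstein based measure of asymmetry. arXiv:1610.08405, 2016.

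[9] A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. *ICML*, 2014.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] A. Maurer and M. Pontil. Some Hoeffding- and Bernstein-type concentration inequalities. arXiv:2102.06304, 2021.

[12] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[13] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[14] M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.

[15] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

## Appendix A Proof of Theorem 1 and Comparison of Constants

### A.1 Proof of Theorem 1

We use Le Cam's method with the two-atom distributions that [7] uses for $\mathcal P_{\rm B}$. We may assume $n\le m$ and $D>0$. Let $\theta=\sqrt{(\log2)/n}$. Let $\nu$ be uniform on $\{\pm\Gamma\mathbf e_1\}$, and let $\mu$ give these points the masses $(1\pm\theta)/2$. Then
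$$d_{\mathcal F_{nn}}(\mu,\nu)=\theta D/2>0.4\,D/\sqrt n,\qquad d_{\mathcal F_{nn}}(\nu,\nu)=0. \tag{4}$$
The $\chi^2$ divergence of the law of the data under $(\mu,\nu)$ from its law under $(\nu,\nu)$ is $(1+\theta^2)^n-1\le1$. By Cauchy–Schwarz, the total variation distance between these laws is at most $1/2$. By (4), no estimate is within $0.2D/\sqrt n$ of both true values. The two failure probabilities therefore sum to at least $1/2$, which proves the claim for $\mathcal P_{\rm B}$.

For $\mathcal P_{\rm uB}$, replace each observation $\mathbf x$ by $\sqrt{1-\eta^2}\,\mathbf x+\eta\Gamma\mathbf g$, with a fresh $\mathbf g$ each time. The new laws have full support and satisfy (1) by Hoeffding's lemma. Total variation does not increase. Since the networks are uniformly Lipschitz, the strict inequality in (4) persists for small $\eta>0$. ∎

### A.2 Comparison for General Activations

The constant derived in the proof of [7, Theorem 2] is $0.17\,(f(\Gamma\mathbf e_1)-f(-\Gamma\mathbf e_1))$, where $f$ is the chain with weights $M(i)$. This is at most $0.2D$.

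Theorem 1 of [7] assumes that $\sigma_i$ has slope at least $Q_\sigma(i)$ on $[0,q(i)]$. It uses the chain with weights $M(1),\Omega(2),\dots,\Omega(d-1),M(d)$. The $\Omega(i)\le M(i)$ are chosen so that the $i$-th preactivation lies in $[0,q(i)]$ whenever the first lies in $[0,q(1)]$. Put
$$G=\Gamma M(1)M(d)\prod_{i=2}^{d-1}\Omega(i)\prod_{i=1}^{d-1}Q_\sigma(i),\qquad a=\frac{q(1)}{2M(1)\Gamma}.$$
The chain is monotone, and multiplying the slopes gives $D\ge G\min\{1,2a\}$. With $\Phi$ the standard normal distribution function, the argument in [7] yields the constant
$$\tfrac{\sqrt3}6\,G\,\big(\Phi(a)-\tfrac12\big)\le\tfrac{\sqrt3}{12}\,G\min\{1,2a\}\le0.2D .$$

The statement in [7] prints $1-\Phi(a)$ in place of $\Phi(a)-\frac12$. Theorem 1 also gives that version when $a\ge1/2$, but it is false for small $a$. To see this, take $h=1$, $d=2$, one hidden neuron, $\Gamma=M(i)=1$, and $\sigma_1(t)=\min\{\max\{t,0\},q(1)\}$. Every network is then monotone with oscillation at most $q(1)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, for $m=n$ we have $\Delta=O(q(1)/\sqrt n)$ with probability at least $0.9$, uniformly in $\mu,\nu$. The printed constant, however, tends to $\sqrt3/12$ as $q(1)\to0$.

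## Appendix B Proof of Theorem 2

The normalization of Section 3.4 is in force from here on.

### B.1 Proof of Lemma 1

Draw the signs independently of $\mathbf X$, and let $N$ be the number of plus signs. Shuffle the sample uniformly, and put its first $\min\{N,n\}$ points in the first $\min\{N,n\}$ positions that carry a plus sign. Fill the other positions with fresh draws from $\mu$. Given the signs and the shuffle, the $2n$ points are i.i.d. from $\mu$. They are therefore independent of the signs.

Adding a constant to $f$ changes neither side of the identity, so assume $\mathbb E_\mu f=0$. The fresh points then contribute nothing to the conditional expectation. Each $\mathbf x_j$ is used with probability $1-\mathbb E(n-N)_+/n$, always with a plus sign. Finally, the identity $(n-k)\binom{2n}k=n\binom{2n-1}k-n\binom{2n-1}{k-1}$ telescopes to de Moivre's formula $\mathbb E(n-N)_+=np_n/2$. ∎

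The same formula gives $p_n=\mathbb E|N-n|/n\le n^{-1/2}$, which we use below.

### B.2 Proof of Lemma 2

The function $\rho(t)=2\sigma(t)-t$ is $1$-Lipschitz and vanishes at $0$. We first show that
$$\mathbb E\exp\Big(\lambda\sup_{\mathbf t\in T}\sum_i\epsilon_i\rho(t_i)\Big)\le\mathbb E\exp\Big(\lambda\sup_{\mathbf t\in T}\sum_i\epsilon_it_i\Big) \tag{5}$$
by removing $\rho$ from one coordinate $i$ at a time. Fix the other signs, and let $A(\mathbf t)$ be the sum of the other terms. Define $\alpha$ and $\beta$ by the two equations $\sup_{\mathbf t}(A(\mathbf t)\pm t_i)=\alpha\pm\beta$. Then $A(\mathbf t)+|t_i-\beta|\le\alpha$ for all $\mathbf t\in T$, so
$$A(\mathbf t)\pm\rho(t_i)\le\alpha\pm\rho(\beta).$$
With $\rho$ present, the average over $\epsilon_i$ is thus at most $e^{\lambda\alpha}\cosh(\lambda\rho(\beta))$. With $\rho$ removed, it equals $e^{\lambda\alpha}\cosh(\lambda\beta)$. Since $|\rho(\beta)|\le|\beta|$, (5) follows.

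Applying (5) to $\rho$ and to $-\rho$ gives $\mathbb Ee^{\lambda R(\rho(T))}\le2\,\mathbb Ee^{\lambda R(T)}$. Also $R(\sigma(T))\le\frac12R(T)+\frac12R(\rho(T))$. Cauchy–Schwarz now gives the lemma. ∎

### B.3 Proof of Proposition 1

Let $\mathcal H_1$ be the set of linear functionals of norm at most $1$ on $(\mathbb R^h,\|\cdot\|)$, and define, with finite sums,
$$\mathcal H_{k+1}=\Big\{\sum_ja_j\,\sigma_k\circ f_j:\ f_j\in\mathcal H_k,\ \sum_j|a_j|\le1\Big\}.$$
All these functions are $1$-Lipschitz for $\|\cdot\|$ and vanish at $0$.

We have $\mathcal F_{nn}\subset\mathcal H_d$. In case (II) this is immediate. In case (I), suppose that the $j$-th preactivation of layer $k$ is $r_jf_j$, where $f_j\in\mathcal H_k$ and $r_j$ is the Euclidean norm of row $j$ of $\mathbf W_k$. This holds for $k=1$. By homogeneity, a row $\mathbf w$ of the next matrix computes $\sum_jw_jr_j\,\sigma_k\circ f_j$. Since $\sum_jr_j^2\le1$, we have $\sum_j|w_jr_j|\le\|\mathbf w\|_2$, which completes the induction.

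Let $T_k=\{(f(\tilde{\mathbf x}_i)/\sqrt n)_{i\le2n}:f\in\mathcal H_k\}$. Lemma 1 gives $c_nY\le\mathbb E[R(T_d)\mid\mathbf X]$, so Jensen's inequality yields
$$\mathbb Ee^{\lambda c_nY}\le\mathbb Ee^{\lambda R(T_d)} .$$
Taking an absolutely convex hull does not change $R$, so $R(T_{k+1})=R(\sigma_k(T_k))$. Apply Lemma 2, conditionally on the $\tilde{\mathbf x}_i$, for $k=d-1,\dots,1$. Since $R(T_1)=\|\mathbf z\|$, we obtain (3). ∎

### B.4 The Chernoff Bound

For a random variable $V\ge0$, let
$$C_\delta(V)=\inf_{\lambda>0}\frac{\log\mathbb Ee^{\lambda V}+\ell}{\lambda}.$$
Markov's inequality gives $\mathbb P\{V>C_\delta(V)\}\le\delta$. The functional $C_\delta$ is positively homogeneous. It is subadditive by Hölder's inequality with $1/\lambda=1/\lambda_1+1/\lambda_2$. By (2), it therefore suffices to bound $C_\delta(Y)$, for every $n$, by the coefficient of $n^{-1/2}+m^{-1/2}$ in Theorem 2.

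By (1) and $\cosh t\le e^{t^2/2}$, we have $\mathbb Ee^{\epsilon\mathbf a^T\mathbf x}\le\exp\big(\frac12\|\mathbf a\|_2^2+\frac12(\mathbf a^T\mathbf u)^2\big)$. Hence
$$\mathbb Ee^{\mathbf a^T\mathbf z}\le\exp\big(\|\mathbf a\|_2^2+(\mathbf a^T\mathbf u)^2\big),\qquad\|\mathbf u\|_2\le1. \tag{6}$$

**Case 1: parameter set $\mathcal W_F$ with $h\ge2$.** Since $c_n\ge3/4$, we have $\lambda\|\mathbf z\|/c_n\le\|\mathbf z\|_2^2/9+4\lambda^2$. So (3) gives
$$\mathbb Ee^{\lambda Y}\le2^{(d-1)/2}\,e^{4\lambda^2}\,\mathbb Ee^{\|\mathbf z\|_2^2/9}. \tag{7}$$
We use (6) and then integrate over $\mathbf g$, with one coordinate axis along $\mathbf u$:
$$\mathbb Ee^{\|\mathbf z\|_2^2/9}=\mathbb Ee^{\frac{\sqrt2}3\mathbf g^T\mathbf z}\le\mathbb Ee^{\frac29(\|\mathbf g\|_2^2+(\mathbf g^T\mathbf u)^2)}\le\big(\tfrac19\big)^{-1/2}\big(\tfrac59\big)^{-(h-1)/2}=\sqrt5\,\big(\tfrac95\big)^{h/2}.$$
Because $5\le2^{d+1}$ and $\log\frac95\le\frac58$, it follows that $\log\mathbb Ee^{\lambda Y}\le d\log2+5h/16+4\lambda^2$. Optimizing over $\lambda$ gives
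$$C_\delta(Y)\le2\sqrt{4d\log2+5h/4+4\ell},$$
which implies the required bound.

**Case 2: parameter set $\mathcal W_{1,\infty}$, or $h=1$.** In both situations $\|\cdot\|=\|\cdot\|_\infty$. Put $b=\log(2^dh)$ and $s=\sqrt b+\sqrt\ell$. It suffices to show that $C_\delta(Y)\le2\sqrt2\,s$.

Suppose first that $n\log(2h)\le2b+\ell$. For such small $n$, the Lipschitz property is enough. With an independent copy $(\mathbf x_i')$ of the sample,
$$Y\le\mathbb E\Big[n^{-1/2}\sum_i\|\mathbf x_i-\mathbf x_i'\|_\infty\,\Big|\,\mathbf X\Big].$$
Each of the $2h$ signed coordinates of $\mathbf x_i-\mathbf x_i'$ has moment generating function at most $e^{t^2}$. Thus $\mathbb Ee^{\lambda Y}\le(2h)^ne^{\lambda^2}$, and $C_\delta(Y)\le2\sqrt{n\log(2h)+\ell}\le2\sqrt2\,s$.

Now suppose that $n\log(2h)>2b+\ell$. Since $\log(2h)\le b$, we have $n\ge3$ and $\ell\le nb$. We claim that
$$\tfrac12(b+\log2)\le(1-p_n)\,b,\qquad \ell\le(1-p_n)\big(\ell+2\sqrt{b\ell}\big). \tag{8}$$
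If $2^dh\ge8$, the first inequality follows from $p_n\le p_3=5/16<1/3$. Otherwise $d=2$ and $h=1$, which forces $n\ge5$, and it follows from $p_n\le p_5=63/256<1/4$. The second inequality follows from $p_n\sqrt\ell\le\sqrt{\ell/n}\le\sqrt b$ and $2(1-p_n)\ge1$.

Take $\lambda=s/\sqrt2$, so that $e^{\lambda^2}\ge e^{b/2}\ge2\sqrt h\ge\sqrt h+1$. By (6) and the convexity bound $e^{\lambda^2u_j^2}\le1+u_j^2(e^{\lambda^2}-1)$,
$$\mathbb Ee^{\lambda\|\mathbf z\|_\infty}\le2e^{\lambda^2}\sum_{j=1}^he^{\lambda^2u_j^2}\le2e^{\lambda^2}\big(h-1+e^{\lambda^2}\big)\le2\sqrt h\,e^{2\lambda^2}.$$
Then (3) gives $\log\mathbb Ee^{\lambda c_nY}\le\frac12(b+\log2)+s^2$. Adding the two inequalities in (8), we conclude that
$$c_nC_\delta(Y)\le\frac{\frac12(b+\log2)+\ell+s^2}{\lambda}\le\frac{(2-p_n)s^2}{\lambda}=2\sqrt2\,c_ns .$$
This proves Theorem 2. ∎

## Appendix C Proof of Theorem 3

Inequality (7) holds in both cases (I) and (II) and for every $h$, because it uses only (3) and $\|\mathbf z\|\le\|\mathbf z\|_2$. Condition on the points $\tilde{\mathbf x}_i$, which now lie in the Euclidean unit ball. By $\cosh t\le e^{t^2/2}$ and convexity,
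$$\mathbb E_\epsilon\,e^{\mathbf a^T\mathbf z}\le\exp\Big(\frac1{2n}\sum_{i=1}^{2n}(\mathbf a^T\tilde{\mathbf x}_i)^2\Big)\le\frac1{2n}\sum_{i=1}^{2n}e^{(\mathbf a^T\tilde{\mathbf x}_i)^2}.$$
Taking $\mathbf a=\frac{\sqrt2}3\mathbf g$ and integrating gives $\mathbb Ee^{\|\mathbf z\|_2^2/9}\le\sqrt{9/5}\le\sqrt2$. By (7) and Jensen's inequality, $\lambda\,\mathbb EY\le\frac d2\log2+4\lambda^2$ for all $\lambda>0$. Hence $\mathbb EY\le2\sqrt{2d\log2}$, and the same holds for $Y'$.

McDiarmid's inequality [12] states that a function of independent variables, which changes by at most $\gamma_i$ when its $i$-th argument changes, exceeds its mean by more than $(\frac\ell2\sum_i\gamma_i^2)^{1/2}$ with probability at most $\delta$. For $n^{-1/2}Y+m^{-1/2}Y'$ we may take $\gamma_i=2/n$ on the first sample and $\gamma_i=2/m$ on the second. The resulting deviation is $\sqrt{2\ell(1/n+1/m)}\le\sqrt{2\ell}\,(n^{-1/2}+m^{-1/2})$, and (2) completes the proof. ∎
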